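\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Expm}{Expm}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\id}{id}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\met}{\mathsf{g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Holonomy:\\ Curvature-Dependent Rates and Lower Bounds for Tangent Subspace Descent}
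\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the convergence rate of cyclic tangent subspace descent (TSD), the Riemannian coordinate descent method of Gutman and Ho-Nguyen, depends on the number $m$ of subspaces and on the geometry of the manifold. The known rates after $t$ cycles are $\cO(m/\sqrt t)$ for the gradient norm and $\cO(m^2/t)$ for geodesically convex objectives. We improve them to $\cO(\log m/\sqrt t)$ and $\cO(\log^2m/t)$, after an explicit initial delay, whenever the geometry of the sublevel set is bounded. This holds automatically if that set is bounded. We also prove that the geometry cannot be removed from the result. For the parallel transport rule, the worst-case number of cycles needed to find an $\epsilon$-stationary point exceeds the gradient descent bound by a factor of order at most $\min\{m^2,\log^2m+\kappa\log m\}$, where $\kappa$ is the curvature bound measured at the length scale $\epsilon/L_f$. We construct manifolds that attain this order when $\kappa\le m^{1-\delta}$ or $\kappa\ge m^2$, and attain it within a factor $\log m$ for every $\kappa$. On them, holonomy turns each subspace away from a large gradient exactly when that subspace is used. For the Givens rule on $n\times n$ orthogonal matrices, our analysis reduces the dimension factor in the number of cycles from $n^4$ to $\log^2n$.
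\end{abstract}

\section{Introduction}\label{sec:intro}

Cyclic block coordinate descent (BCD) minimizes a smooth function on $\R^n$ by splitting the variables into $m$ blocks and taking a gradient step in each block in turn. Gutman and Ho-Nguyen \cite{GH} carried this method over to the problem
\[
\min_{x\in M}f(x),
\]
with $M$ a Riemannian manifold. Their \emph{tangent subspace descent} (TSD) replaces blocks by subspaces of the current tangent space. One cycle consists of the updates
\[
y^k=\Exp_{y^{k-1}}\Big(-\frac1{L_k}P_k^{y^{k-1}}\nabla f(y^{k-1})\Big),\qquad k=1,\dots,m,
\]
where the orthogonal projections $P_k^{y^{k-1}}$ are supplied by a selection rule.

Their main deterministic result \cite[Theorem 4.5]{GH} concerns \emph{gap ensuring} rules, whose subspaces are nearly orthogonal once they are transported back to $y^0$. After $t$ cycles, the smallest gradient norm is $\cO(m/\sqrt t)$, and the optimality gap of a geodesically convex function is $\cO(m^2/t)$. On product manifolds they recover the Euclidean bounds of Beck and Tetruashvili \cite{BT}, which require $m$ times fewer cycles. It is natural to ask whether the loss on a general manifold comes from the geometry or from the analysis.

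The answer depends on scale. Let $f$ be $L_f$-smooth with initial optimality gap $\Delta$. Suppose that the sectional curvatures lie in $[-K,K]$ and that the injectivity radius is at least $K^{-1/2}$. For a target gradient norm $\epsilon$, put
\begin{equation}\label{eq:Phi}
\kappa:=\frac{K\epsilon^2}{L_f^2},\qquad
\begin{aligned}
\Phi_+&:=\min\{m^2,\ \log^2m+\kappa\log m\},\\
\Phi_-&:=\min\{m^2,\ \log^2m+\kappa\log(2+m/\kappa)\}.
\end{aligned}
\end{equation}
The values at $\kappa=0$ and $\kappa=\infty$ are defined as limits. We prove that the worst-case number $\cT$ of cycles for the parallel transport rule of \cite{GH}, with stepsize $1/L_f$, satisfies
\[
c\,\Phi_-\frac{L_f\Delta}{\epsilon^2}\ \le\ \cT\ \le\ C\,\Phi_+\frac{L_f\Delta}{\epsilon^2}
\]
for $\epsilon^2\le cL_f\Delta$, where $c$ and $C$ are absolute constants.

\subsection{Contributions and Related Work}

Our results are the following.
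\begin{itemize}
\item Theorem \ref{thm:main} replaces $m$ by $\log m$ in both rates of \cite[Theorem 4.5]{GH}. It needs no product structure and no bound on derivatives of the curvature. It applies to all rules satisfying a \emph{frame condition} (Assumption \ref{ass:frame}), which is weaker than the gap ensuring condition. Curvature adds only a number of cycles that is independent of the accuracy.

\item Theorem \ref{thm:lower} proves the lower bound above, and its analogue for every constant stepsize up to $1/L_f$. It shows that the curvature term in Theorem \ref{thm:main} is necessary, including its logarithm. It also shows that the factor $m^2$ in the stationarity bound of \cite{GH} is optimal among bounds that are uniform over all manifolds. This is so even for exactly orthogonal subspaces and $L_1=\dots=L_m=L_f$.

\item Theorem \ref{thm:orthogonal} treats the deterministic rule of \cite{GH} on the orthogonal matrices. With single Givens rotations, the factor of order $n^4$ in their bound on the number of cycles becomes $\log^2n$.
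\end{itemize}
Our lower bounds use non-convex functions, and they leave a gap of at most $\log m$ when $m^{1-o(1)}\le\kappa<m^2$. We do not consider randomized rules.

The closest work after \cite{GH} is that of Han, Jawanpuria and Mishra \cite{HJM}. They allow retractions and treat many matrix manifolds, and their cyclic bound \cite[Theorem 4.2]{HJM} is again quadratic in the number of directions. Peng and Vidal \cite{PV} study BCD on products of manifolds, where the blocks are preserved by parallel transport and the effect studied here is absent. In Euclidean space, logarithmic dependence on the dimension for convex quadratics was obtained by Oswald \cite{Osw}, with Toeplitz examples showing sharpness, and by Sun and Hong \cite{SH}; see also \cite{LZALH}. We claim no novelty for the flat case of our bounds, which is included to complete \eqref{eq:Phi}. The quadratic gap of Sun and Ye \cite{SY} is a different phenomenon from ours, as it arises from $L_k\ll L_f$. Criscitiello and Boumal \cite{CB} prove curvature-dependent oracle lower bounds for geodesically convex problems. Ours concern a specific algorithm and the number of its subspaces.

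Several of our tools are classical. Lemma \ref{lem:dyadic} is the dyadic argument behind the Rademacher--Menshov inequality. The bisection in Lemma \ref{lem:displacement} is modelled on Young's estimate for Stieltjes sums \cite{You} at its critical exponent. Lemma \ref{lem:triangle} is a standard Jacobi field estimate, cf.\ \cite{Kar}. The division into long and short cycles is taken from \cite{GH}. The metrics in Section \ref{sec:lower} are of Kaluza--Klein type, and the geodesics in Proposition \ref{prop:corner} are found by unfolding a box, as in Dudeney's puzzle of the spider and the fly.

\subsection{Outline}

Section \ref{sec:prelim} fixes notation and states the geometric assumption. Section \ref{sec:tsd} recalls TSD and explains the role of holonomy. Section \ref{sec:upper} proves the convergence theorem and gives examples. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:orthogonal} treats the orthogonal matrices. Two auxiliary lemmas are proved in Appendix \ref{sec:appendix}.

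\section{Optimization on Manifolds of Bounded Geometry}\label{sec:prelim}

Throughout, $M$ is a complete connected Riemannian manifold, and we refer to \cite{dC} for standard facts. We write $\Gamma_x^y$ for parallel transport along a minimizing geodesic from $x$ to $y$. If this geodesic is unique, $\Log_xy$ is its initial velocity, so that $\|\Log_xy\|=d(x,y)$. Tensors carry their multilinear operator norms. We put $[m]=\{1,\dots,m\}$, and $\log$ has base $2$. The letters $c,C$ denote positive absolute constants that may change from line to line. In particular, they never depend on a dimension.

The objective $f$ is differentiable and $f^*:=\inf f>-\infty$. It is \emph{$L_f$-smooth} in the usual sense that
\[
\|\Gamma_x^y\nabla f(x)-\nabla f(y)\|\le L_f\,d(x,y)
\]
along every minimizing geodesic. For $f$ of class $C^2$ this means $\|\nabla^2f\|\le L_f$. Smoothness implies
\begin{equation}\label{eq:descent}
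f(\Exp_xv)\le f(x)+\ip{\nabla f(x)}{v}+\frac{L_f}2\|v\|^2 .
\end{equation}
We call $f$ \emph{g-convex} if it is convex along minimizing geodesics. For a starting point $x^0$, let
\[
\Delta:=f(x^0)-f^*,\qquad \mathcal L:=\{x\in M:f(x)\le f(x^0)\}.
\]

\begin{assumption}[Bounded Geometry]\label{ass:geom}
There is $K\in[0,\infty)$ such that, for every $x\in\mathcal L$, the injectivity radius at $x$ is at least $K^{-1/2}$ and the sectional curvatures on the ball of radius $K^{-1/2}$ about $x$ lie in $[-K,K]$.
\end{assumption}

By compactness, some $K$ exists whenever $\mathcal L$ is bounded. Assumption \ref{ass:geom} is therefore automatic on compact manifolds, and also in the setting of the g-convex rate of \cite{GH}.

\section{Tangent Subspace Descent and the Problem of Holonomy}\label{sec:tsd}

Algorithm \ref{alg:tsd} is the deterministic method of \cite{GH}. We call one pass of its outer loop a \emph{cycle}.

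\begin{algorithm}[h]
\caption{Tangent Subspace Descent \cite{GH}}\label{alg:tsd}
\KwData{$x^0\in M$, a selection rule $\cP$, constants $L_1,\dots,L_m>0$}
\For{$t=1,2,\dots$}{
$y^{t,0}:=x^{t-1}$\;
\For{$k\in[m]$}{
Obtain from $\cP$ an orthogonal projection $P_k^{y^{t,k-1}}$ on $T_{y^{t,k-1}}M$\;
$u_{t,k}:=-L_k^{-1}P_k^{y^{t,k-1}}\nabla f(y^{t,k-1})$ and $y^{t,k}:=\Exp_{y^{t,k-1}}(u_{t,k})$\;
}
$x^t:=y^{t,m}$\;
}
\end{algorithm}

When one cycle is under discussion we drop the index $t$, and we move all data to $T_{y^0}M$:
\[
P_k:=\Gamma_{y^{k-1}}^{y^0}P_k^{y^{k-1}}\Gamma_{y^0}^{y^{k-1}},\qquad
v_k:=\Gamma_{y^{k-1}}^{y^0}u_k,\qquad
g_k:=\Gamma_{y^k}^{y^0}\nabla f(y^k).
\]
If several minimizing geodesics are available, the rule selects one. Note that $P_kg_{k-1}=-L_kv_k$. We also put
\[
e_{ij}:=\sum_{i<k\le j}\|u_k\|^2,\qquad S:=\sqrt{e_{0m}},\qquad D:=f(y^0)-f(y^m),\qquad \mu:=1+\lceil\log m\rceil .
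\]
The basic example is the \emph{parallel transport rule} \cite[Example 4.6]{GH}. At the start of each cycle it splits $T_{y^0}M$ into $m$ orthogonal subspaces, which we call blocks, and it transports the $k$-th block by $\Gamma_{y^0}^{y^{k-1}}$. Thus $\sum_kP_k=\id$.

A cycle observes $P_kg_{k-1}$, whereas we wish to bound $g_0$. In Euclidean space, the differences $g_j-g_i$ are controlled by $L_fd(y^i,y^j)$. On a manifold there is a second contribution, namely the holonomy of the triangle $y^0y^iy^j$ applied to the gradient. It is proportional to the gradient itself, so it can be large even when the steps are tiny. Moreover, orthogonality of the $v_k$ no longer gives a Pythagorean formula for $d(y^i,y^j)$. The next section controls both effects when $K\mu S^2$ is small.

\section{Deterministic Subspace Selection}\label{sec:upper}

\subsection{Logarithmic Rates via the $(A,B,r)$-Frame Condition}

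We keep the block smoothness hypothesis of \cite{GH}. By \eqref{eq:descent}, it holds whenever all $L_k\ge L_f$.

\begin{assumption}[Block Smoothness]\label{ass:block}
In each cycle, inequality \eqref{eq:descent} holds with $L_k$ in place of $L_f$ for $x=y^{k-1}$ and all $v$ in the range of $P_k^{y^{k-1}}$.
\end{assumption}

Under this assumption the $k$-th step lowers $f$ by at least $L_k\|u_k\|^2/2$. Hence all iterates lie in $\mathcal L$. Writing $L_{\min}$ and $L_{\max}$ for the extreme values of $L_k$, we get
\begin{equation}\label{eq:basic}
S^2\le\frac{2D}{L_{\min}},\qquad\sum_{k\in[m]}\|P_kg_{k-1}\|^2\le2L_{\max}D .
\end{equation}

\begin{assumption}[$(A,B,r)$-Frame Condition]\label{ass:frame}
There are $0<A\le B$ with $B\ge1$, and $r\in(0,\infty]$, such that every cycle with $S\le r$ satisfies
\[
A\|w\|^2\le\sum_{k\in[m]}\|P_kw\|^2\le B\|w\|^2\qquad\text{for all }w\in T_{y^0}M .
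\]
\end{assumption}

Comparing these two norms is an idea of \cite{GH}, whose journal version formulates it as the $(C,r)$-norm condition. We make use of the upper constant $B$, and we measure the size of a cycle by $S$. Our first lemma shows that the iterates of a short cycle spread out no faster than they would in a Hilbert space.

\begin{lemma}[Displacement]\label{lem:displacement}
Let $c_0,C_0$ be the constants of Lemma \ref{lem:triangle}, and let $c_1:=\min\{c_0/16,\,1/(48C_0)\}$. Suppose that Assumptions \ref{ass:geom}, \ref{ass:block} and \ref{ass:frame} hold. In a cycle with $S\le r$ and $KB\mu S^2\le c_1$,
\[
d_{ij}:=d(y^i,y^j)\le2\sqrt{Be_{ij}}\qquad\text{for all }0\le i<j\le m .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:displacement}]
Let $V_{ij}:=\sum_{i<k\le j}v_k$. Since $\ip{V_{ij}}{w}=\sum_{i<k\le j}\ip{v_k}{P_kw}$, the Cauchy--Schwarz inequality gives $\|V_{ij}\|\le\sqrt{Be_{ij}}$. We claim that $X_{ij}:=\Gamma_{y^i}^{y^0}\Log_{y^i}y^j$ is well defined and that
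\begin{equation}\label{eq:sewing}
\|X_{ij}-V_{ij}\|\le48C_0KB^{3/2}S\,\lceil\log(j-i)\rceil\,e_{ij}.
\end{equation}
As $e_{ij}\le S\sqrt{e_{ij}}$, the right-hand side is at most $\sqrt{Be_{ij}}$. So \eqref{eq:sewing} for a pair $(i,j)$ implies the lemma for that pair.

We use induction on $j$ and, for fixed $j$, on $j-i$. If $j-i=1$, then $\|u_j\|\le S<K^{-1/2}$, so $X_{ij}=v_j$. Otherwise let $h:=\lfloor(i+j)/2\rfloor$. By the induction hypothesis,
\[
d_{0i}\le2\sqrt B\,S,\qquad d_{ih},\,d_{hj}\le2\sqrt{Be_{ij}}\le2\sqrt B\,S .
\]
Since $16KBS^2\le c_0<1$, the vector $X_{ij}$ is defined and Lemma \ref{lem:triangle} applies to the triples $(y^i,y^h,y^j)$ and $(y^0,y^i,y^h)$. Using \eqref{eq:additive} for the first and \eqref{eq:holonomy} for the second,
\begin{align*}
\|X_{ij}-X_{ih}-X_{hj}\|&\le C_0K(d_{ih}+d_{hj})^2d_{hj}+C_0K(d_{0i}+d_{ih})d_{ih}d_{hj}\\
&\le48C_0KB^{3/2}S\,e_{ij}.
\end{align*}
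Now $V_{ij}=V_{ih}+V_{hj}$ and $e_{ij}=e_{ih}+e_{hj}$. Both $\lceil\log(h-i)\rceil$ and $\lceil\log(j-h)\rceil$ are at most $\lceil\log(j-i)\rceil-1$. Adding the bounds \eqref{eq:sewing} for $(i,h)$ and $(h,j)$ therefore completes the induction.
\end{proof}

We next prove sufficient decrease with two pairs of constants:
\begin{align*}
\eta_0&:=\frac{A}{4L_{\max}+4m^2L_f^2/L_{\min}},&\eta_0'&:=\frac{L_{\min}r^2}{2},\\
\eta_1&:=\frac{A}{16L_{\max}+256B^2\mu^2L_f^2/L_{\min}},&\eta_1'&:=\frac{L_{\min}}2\min\Big\{r^2,\ \frac{c_1\sqrt A}{KB^{3/2}\mu}\Big\}.
\end{align*}
The first pair comes from the argument of \cite{GH}, and the second is the improvement.

\begin{lemma}[Sufficient Decrease]\label{lem:decrease}
Under Assumptions \ref{ass:block} and \ref{ass:frame}, every cycle satisfies $D\ge\min\{\eta_0\|g_0\|^2,\eta_0'\}$. If Assumption \ref{ass:geom} also holds, then $D\ge\min\{\eta_1\|g_0\|^2,\eta_1'\}$.
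\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:decrease}]
Suppose that $D<\eta_0'$. Then $S\le r$ by \eqref{eq:basic}. The frame condition, the triangle inequality and \eqref{eq:basic} give
\begin{equation}\label{eq:E}
\sqrt A\,\|g_0\|\le\sqrt{2L_{\max}D}+E,\qquad E:=\Big(\sum_{k\in[m]}\|P_k(g_{k-1}-g_0)\|^2\Big)^{1/2}.
\end{equation}
Smoothness gives $\|g_{k-1}-g_0\|\le L_f\sqrt m\,S$, so $E\le mL_fS$. The first claim follows from \eqref{eq:basic} and \eqref{eq:E}.

Now suppose that $D<\eta_1'$. Then also $KB^{3/2}\mu S^2\le c_1\sqrt A$. Since $A\le B$, Lemma \ref{lem:displacement} applies. In particular $\|g_i\|\le\|g_0\|+2L_f\sqrt B\,S$. For $i<j$, smoothness and \eqref{eq:holonomy} give
\begin{align*}
\|g_j-g_i\|&\le\big\|\nabla f(y^j)-\Gamma_{y^i}^{y^j}\nabla f(y^i)\big\|+\big\|\Gamma_{y^j}^{y^0}\Gamma_{y^i}^{y^j}-\Gamma_{y^i}^{y^0}\big\|\,\|g_i\|\\
&\le\big(L_f+4C_0K\sqrt B\,S\|g_i\|\big)d_{ij}
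\le\big(2L_f+4C_0K\sqrt B\,S\|g_0\|\big)\,2\sqrt{Be_{ij}},
\end{align*}
where the last step uses $8C_0KBS^2\le1$. By Lemma \ref{lem:dyadic},
\[
E\le4B\mu L_fS+8C_0KB^{3/2}\mu S^2\|g_0\|\le4B\mu L_fS+\tfrac12\sqrt A\,\|g_0\| .
\]
The holonomy term can thus be absorbed in the left-hand side of \eqref{eq:E}. Squaring and using \eqref{eq:basic} gives $D\ge\eta_1\|g_0\|^2$.
\end{proof}

\begin{theorem}[Convergence under the Frame Condition]\label{thm:main}
Let $f$ be $L_f$-smooth, and suppose that Assumptions \ref{ass:geom}, \ref{ass:block} and \ref{ass:frame} hold. Let $(\eta,\eta'):=(\eta_1,\eta_1')$ and $t_0:=\Delta/\eta'$. Then the iterates of Algorithm \ref{alg:tsd} have the following properties.
\begin{enumerate}
\item For every $\epsilon>0$, at most $t_0+\Delta/(\eta\epsilon^2)$ indices $t\ge0$ have $\|\nabla f(x^t)\|>\epsilon$. For $t>t_0$,
\[
\min_{0\le s<t}\|\nabla f(x^s)\|\le\sqrt{\frac{\Delta}{\eta\,(t-t_0)}} .
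\]
\item We have $\|\nabla f(x^t)\|\to0$, and every limit point of the iterates is stationary.
\item If $f$ is g-convex and $\mathcal L$ has diameter $R<\infty$, then for $t>t_0$,
\[
f(x^t)-f^*\le\frac{R^2}{\eta\,(t-t_0)} .
\]
\end{enumerate}
The same statements hold for $(\eta,\eta'):=(\eta_0,\eta_0')$ without Assumption \ref{ass:geom}.
\end{theorem}

Since $1/\eta_1=\cO(\log^2m)$, the two rates are $\cO(\log m/\sqrt t)$ and $\cO(\log^2m/t)$ once $t\ge2t_0$. The constant $K$ enters only through $t_0$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Call a cycle \emph{long} if it lowers $f$ by at least $\eta'$, and \emph{short} otherwise. There are at most $t_0$ long cycles. By Lemma \ref{lem:decrease}, a short cycle $s$ satisfies
\[
f(x^{s-1})-f(x^s)\ge\eta\|\nabla f(x^{s-1})\|^2 .
\]
Summing over short cycles proves the first statement, which implies the second.

In the third statement $\mathcal L$ is compact, so it contains a minimizer. By g-convexity, $a_s:=f(x^s)-f^*\le R\|\nabla f(x^s)\|$. We may assume that $a_t>0$. Then $1/a_s$ is nondecreasing for $s\le t$, and in each short cycle
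\[
\frac1{a_s}-\frac1{a_{s-1}}\ge\frac{a_{s-1}-a_s}{a_{s-1}^2}\ge\frac{\eta}{R^2}.
\]
At least $t-t_0$ of the first $t$ cycles are short, which gives the bound.
\end{proof}

\subsection{Examples}

\begin{example}[Gap Ensuring Rules]\label{ex:gap}
A rule is $(\gamma,\bar r)$-gap ensuring \cite{GH} if, whenever $\max_kd(y^0,y^k)\le\bar r$, the projections $P_k'$ of some orthogonal decomposition of $T_{y^0}M$ satisfy $\|P_k-P_k'\|\le\gamma$. The relevant range is $\sqrt m\gamma<1$. We have $\max_kd(y^0,y^k)\le\sqrt m\,S$, so the triangle inequality gives the frame condition with
\[
A=(1-\sqrt m\gamma)^2,\qquad B=4,\qquad r=\bar r/\sqrt m .
\]
Up to absolute constants, $(\eta_0,\eta_0')$ is then the pair in \cite[Theorem 4.5]{GH}. Passing to $(\eta_1,\eta_1')$ replaces $m^2$ by $\log^2m$, at the cost of $\cO(K\Delta\mu/(L_{\min}\sqrt A))$ additional cycles.
\end{example}

\begin{example}[Parallel Transport Rule]\label{ex:parallel}
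Here $A=B=1$ and $r=\infty$. Let $m\ge2$ and $L_k=L\ge L_f$ for all $k$. Taking the better of the two pairs in Theorem \ref{thm:main}, the number of iterates with $\|\nabla f(x^t)\|>\epsilon$ is at most
\[
C\frac{\Delta}{\epsilon^2}\Big(L+\frac{L_f^2}{L}\Phi_+\Big).
\]
\end{example}

\begin{example}[Transport along the Iterates]\label{ex:path}
A change of rule avoids the factor $m^2$ on every manifold. Fix an orthogonal decomposition $\{P_k'\}$ of $T_{y^0}M$, and transport its $k$-th block along the broken geodesic $y^0,y^1,\dots,y^{k-1}$ traced by the algorithm. Let $\tilde g_k$ be $\nabla f(y^k)$ transported back along this path. Then $\|\tilde g_j-\tilde g_{j-1}\|\le L_f\|u_j\|$, and
\[
g_0=\sum_kP_k'\tilde g_{k-1}-\sum_j\Big(\sum_{k>j}P_k'\Big)(\tilde g_j-\tilde g_{j-1}).
\]
Under Assumption \ref{ass:block}, this gives $\|g_0\|\le\sqrt{2L_{\max}D}+L_f\sqrt m\,S$. The conclusions of Theorem \ref{thm:main} follow with $t_0=0$ and $1/\eta=4L_{\max}+4mL_f^2/L_{\min}$. This is the order in $m$ of the Euclidean bound in \cite{BT}.
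\end{example}

\section{Necessity of Curvature-Dependent Bounds}\label{sec:lower}

In this section we bound the performance of the parallel transport rule from below. This rule is gap ensuring for all $\gamma$ and $\bar r$, so the bounds apply to each of those classes of rules. We first build examples at unit scale. The constant $C_*$ below is absolute and large enough for the three explicit families in Section \ref{sec:routes}.

\begin{definition}\label{def:realizable}
A pair $(G,S)$ of positive numbers is \emph{realizable with $m$ blocks} if, for every integer $T\ge1$ and every $L\in(0,G/S]$, there exist:
\begin{itemize}
\item a complete manifold with sectional curvatures in $[-C_*,C_*]$ and injectivity radius at least $C_*^{-1/2}$;
\item a smooth function $F$ on it with $\|\nabla F\|\le C_*G$ and $\|\nabla^2F\|\le C_*$;
\item a run of $T$ cycles of the parallel transport rule on $F$, with $m$ blocks and stepsize $1/L$, in which no step increases $F$, each cycle lowers $F$ by at most $5LS^2$, and $\|\nabla F(x^t)\|\ge G$ for $0\le t\le T$.
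\end{itemize}
\end{definition}

The number of blocks can always be increased, by adding Euclidean factors on which $F$ does not depend. Our aim is to make $G/S$ large.

\subsection{Hiding the Gradient by Holonomy}

We keep the iterates on a totally geodesic submanifold, and put a large gradient in the normal directions. The following data describe one cycle.

\begin{definition}\label{def:route}
Let $0<\lambda\le\min\{1,S\}$. An \emph{$(n,\lambda,S)$-route} consists of the following.
\begin{enumerate}
\item[(a)] A connected, properly embedded submanifold $N$ of a Euclidean space, with second fundamental form bounded by $C$; points $o_0,\dots,o_n\in N$ with $o_k=\Exp_{o_{k-1}}(u_k)$; and minimizing geodesics $\gamma_k$ from $o_0$ to $o_k$. Let $v_k\in T_{o_0}N$ be $u_k$ transported back along $\gamma_{k-1}$. The $v_k$ are nonzero and pairwise orthogonal, and $\sum_k\|v_k\|^2\le S^2$.
\item[(b)] A smooth one-form $\theta$ on $N\times\R^p$ that annihilates the directions of the variable $z\in\R^p$, vanishes at $z=0$, and satisfies $\|\nabla^j\theta\|\le C\lambda^{2-j}$ for $j=0,1,2$.
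\item[(c)] Distinct \emph{marked} indices $k(j,\pm)\in[n]$ for $j\in[p]$. For each marked $k$, the vectors $\nabla_z[\theta(\gamma_k'(s))]_{z=0}\in\R^p$ lie on one line through the origin. Their integral $w_k$ along $\gamma_k$ satisfies
\[
\beta_j^\pm:=\pm\ip{w_{k(j,\pm)}}{e_j}>0,\qquad\sum_{j\in[p]}\beta_j^+\beta_j^-\ge c ,
\]
where $e_1,\dots,e_p$ is the standard basis.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:hide}
If an $(n,\lambda,S)$-route exists, then $(1/\lambda,S)$ is realizable with $n+1$ blocks.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:hide}]
Let $G:=1/\lambda$, and fix $T$ and $L\le G/S$.

\emph{Step 1: the instance.} Put
\[
M_0:=N^T\times\R^n\times\R,\qquad M:=M_0\times\R^p\times\R^p,
\]
with coordinates $(o^1,\dots,o^T,\zeta,\sigma,z,z')$ and product metric $\met_0$. We identify $M_0$ with $\{z=z'=0\}$. Cycle $t$ will use the $t$-th copy of $N$, and $\sigma$ will count the cycles. Fix, for the rest of the section, a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and has support in $(-2,2)$. Define
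\[
\Theta:=\sum_{t\in[T]}\chi\Big(\frac{4(\sigma-tS)}{S}\Big)\theta(o^t,z).
\]
The summands have disjoint supports and $S\ge\lambda$, so $\|\nabla^j\Theta\|\le C\lambda^{2-j}$ for $j\le2$. In Step 4 we choose a unit vector $\alpha$ in the $z'$-space and a number $0<a\le C$. Given these, define
\[
\met:=\met_{M_0}+\|dz\|^2+\|dz'+a\,\alpha\,\Theta\|^2,\qquad
F:=G\ip{\alpha}{z'}-L\Big(2\sum_{k\in[n]}\|v_k\|\zeta_k+S\sigma\Big).
\]

\emph{Step 2: bounds on the geometry.} The metric $\met$ is obtained from $\met_0$ by the bundle map $\id+a\,\alpha\otimes\Theta$, whose inverse is $\id-a\,\alpha\otimes\Theta$. Hence $c\,\met_0\le\met\le C\met_0$, and $\met$ is complete. Let $\nabla^0$ be the Levi-Civita connection of $\met_0$. Then $\|\nabla^0\met\|\le C\lambda$ and $\|(\nabla^0)^2\met\|\le C$. The difference $\Lambda:=\nabla^{\met}-\nabla^0$ of the connections is given by
\[
2\met(\Lambda_XY,Z)=(\nabla^0_X\met)(Y,Z)+(\nabla^0_Y\met)(X,Z)-(\nabla^0_Z\met)(X,Y),
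\]
so $\|\Lambda\|\le C\lambda$ and $\|\nabla^0\Lambda\|\le C$.

The product embedding of $(M,\met_0)$ has second fundamental form at most $C$, independently of $T$. By the Gauss equation its curvature tensor $R^0$ is bounded by $C$, and therefore so is
\[
R^{\met}(X,Y)=R^0(X,Y)+(\nabla_X^0\Lambda)_Y-(\nabla_Y^0\Lambda)_X+[\Lambda_X,\Lambda_Y].
\]
In this embedding, a unit-speed $\met$-geodesic has Euclidean speed at least $c$ and Euclidean acceleration at most $C$. By Taylor's formula it cannot return to its starting point within time $c$. By Klingenberg's lemma \cite[Chapter 13, Proposition 2.12]{dC}, a nearest cut point of $x$ is either conjugate to $x$ along a minimizing geodesic or is the midpoint of a geodesic loop at $x$. The curvature bound excludes nearby conjugate points, so the injectivity radius is at least $c$.

Finally, $\nabla^0dF=0$, and $dF$ has $\met_0$-norm at most $G+\sqrt5\,LS\le4G$. The $\met$-Hessian of $F$ is thus $-dF\circ\Lambda$, which has norm at most $CG\lambda=C$.

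\emph{Step 3: parallel transport.} The projection $M\to M_0$ does not increase lengths, and $\met=\met_0$ at points of $M_0$. Hence minimizing geodesics of $M_0$ are minimizing in $M$. In particular $M_0$ is totally geodesic, and transport along curves in $M_0$ preserves $TM_0$ and the normal space $\R^{2p}$.

Let $X$ be a vector field on $M_0$, extended independently of $(z,z')$, and let $Y,Y'\in\R^{2p}$ be constant fields. We have $\met(Y,Y')=\ip{Y}{Y'}$ and $\met(X,Y)=a\Theta(X)\ip{\alpha}{Y}$. With $W:=\nabla_z[\Theta(X)]$, the Koszul formula gives, on $M_0$,
\[
\nabla^{\met}_XY=\frac a2\big(\ip{W}{Y}\alpha-\ip{\alpha}{Y}W\big).
\]
Consider a curve in $M_0$ on which $\sigma=tS$ and whose $t$-th component is $\gamma_k$, with $k$ marked. By (c), these skew maps all act in the plane spanned by $\alpha$ and $w_k$, so they commute. Transporting $\alpha$ backwards along the curve therefore gives
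\begin{equation}\label{eq:rotate}
\hat\alpha_k:=\cos\varphi_k\,\alpha-\sin\varphi_k\,\frac{w_k}{\|w_k\|},\qquad\varphi_k:=\frac{a\|w_k\|}{2}.
\end{equation}

\emph{Step 4: choice of $a$ and $\alpha$.} For $k=k(j,\pm)$, let $\tau_j^\pm:=\beta_j^\pm\tan(\varphi_k)/\|w_k\|$. As $a$ increases from $0$ to $\pi/\max_k\|w_k\|$, the sum $\sum_j\tau_j^+\tau_j^-$ increases continuously from $0$ to $\infty$. Choose $a$ so that it equals $1$. Since $\tan\varphi\ge\varphi$, condition (c) gives $a\le C$. Let $e_j'$ be the standard basis of the $z'$-space, and set
\[
\alpha:=\sum_{j\in[p]}\sqrt{\tau_j^+\tau_j^-}\;e_j' .
\]
By \eqref{eq:rotate}, the projections of $\hat\alpha_{k(j,\pm)}$ onto $\Span\{e_j,e_j'\}$ are positive multiples of
\[
\sqrt{\tau_j^+\tau_j^-}\;e_j'\mp\tau_j^\pm e_j .
\]
These two vectors are orthogonal. Let $\nu_{k(j,\pm)}$ be a unit vector in this plane that is perpendicular to the corresponding one. The vectors $\nu_k$ then form an orthonormal basis of the normal space, and
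\begin{equation}\label{eq:hidden}
\ip{\nu_k}{\hat\alpha_k}=0\qquad\text{for every marked }k .
\end{equation}

\emph{Step 5: the run.} Start in $M_0$ with all $o^t=o_0$, $\zeta=0$ and $\sigma=S$. Suppose that cycle $t$ starts in $M_0$ with $\sigma=tS$ and $o^t=\dots=o^T=o_0$. Regard the $v_k$ as tangent to the $t$-th copy of $N$. For $k\in[n]$, let block $k$ be spanned by $v_k+\|v_k\|\partial_{\zeta_k}$. Let block $n+1$ be the orthogonal complement of these lines in the tangent space of $M_0$. Finally, add $\nu_k$ to block $k+1$ for each marked $k$. This is an orthogonal decomposition of the tangent space of $M$.

On $M_0$ we have $\nabla F=G\alpha-LZ$, where $Z:=2\sum_k\|v_k\|\partial_{\zeta_k}+S\partial_\sigma$ is parallel along $M_0$. Suppose that $y^{t,k}$ lies in $M_0$, has $o^t=o_k$, and otherwise differs from $y^{t,0}$ only in $\zeta$. The product of $\gamma_k$ and a segment in $\zeta$ is a minimizing geodesic between the two points, and we transport along it. By Step 3 and \eqref{eq:hidden}, the term $G\alpha$ contributes nothing to step $k+1$.

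If $k<n$, the projection of $Z$ onto block $k+1$ is $v_{k+1}+\|v_{k+1}\|\partial_{\zeta_{k+1}}$. So the step moves $o^t$ to $o_{k+1}$ and otherwise changes only $\zeta$. If $k=n$, the projection is $\sum_j(\|v_j\|\partial_{\zeta_j}-v_j)+S\partial_\sigma$. This step stays in $M_0$, advances $\sigma$ by $S$, and leaves the other copies of $N$ unchanged. This completes the induction on $k$ and $t$.

All iterates lie in $M_0$, where $\|\nabla F\|\ge G$. Since $F$ is affine along geodesics of $M_0$, each step lowers it by $L$ times the squared length of the step. A cycle thus lowers it by $L\|Z\|^2\le5LS^2$.
\end{proof}

\subsection{Examples}\label{sec:routes}

Our first route produces the factor $m^2$. Its steps are orthogonal at $o_0$, but after the first they are all transported to the same direction.

\begin{proposition}\label{prop:corner}
For every integer $p\ge1$, the pair $(p,23)$ is realizable with $2p+1$ blocks.
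\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:corner}]
We construct a $(2p,1/p,23)$-route. Fix a smooth convex function $\psi$ with $\psi=0$ on $[0,\infty)$, $\psi'<0$ on $(-\infty,0)$ and $\psi(-1)=1$. Let
\[
N:=\{(\xi_1,\xi_2,x)\in\R^2\times\R^{2p}:\ \psi(\xi_1)+\psi(\xi_2)+\|x\|^2=1\}.
\]
On $N$ the defining function has Hessian at most $C$. By convexity, its gradient has inner product at least $1$ with $(\min\{\xi_1,0\},\min\{\xi_2,0\},x)$, a vector of norm at most $\sqrt3$. So the second fundamental form is bounded by $C$. Put
\[
o_0:=(-1,10,0),\qquad o_k:=(\rho_k,-1,0),\qquad\rho_k:=10+\frac{k-1}{\sqrt p},\qquad k\in[2p].
\]
The curve $N\cap\{x=0\}$ is the fixed set of an isometry, hence a geodesic. We call it the \emph{axis}, and all steps follow it. The first step $u_1$ is a multiple of $(0,-1,0)$ of length at most $22$. Each later step is $(1,0,0)/\sqrt p$.

To find the geodesics $\gamma_k$, fix a unit vector $\omega\in\R^{2p}$. The surface $N\cap\{x\in\R\omega\}$ is the fixed set of an isometry, so it is totally geodesic. Let $N_\omega$ be its half on which $\ip{x}{\omega}\ge0$. The map $(\xi_1,\xi_2,x)\mapsto(\xi_1,\xi_2,\|x\|\omega)$ retracts $N$ onto $N_\omega$ without increasing lengths.

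Parametrize the plane curve $\{\psi(\xi)+\varrho^2=1,\ \varrho\ge0\}$ by arclength as $(\xi(b),\varrho(b))$ for $b\ge-h$, so that it equals $(b,1)$ for $b\ge0$. It starts at $(-1,0)$ with tangent $(0,1)$. Both coordinates are monotone, so $h\le2$. The map
\[
(b_1,b_2)\mapsto\big(\xi(b_1),\,\xi(b_2),\,\varrho(b_1)\varrho(b_2)\omega\big)
\]
is a Riemannian isometry from the planar region $\{b\in[-h,\infty)^2:\max\{b_1,b_2\}>0\}$ onto $N_\omega$ with the corner $\{\xi_1\le0,\ \xi_2\le0\}$ removed.

The points $o_0$ and $o_k$ correspond to $(-h,10)$ and $(\rho_k,-h)$. The segment joining them lies in the region, and its middle half lies in $[1,\infty)^2$. Its squared length is at most $(\rho_k+2)^2+144<(\rho_k+10)^2$. Any path from $o_0$ to $o_k$ that meets the corner has length at least $10+\rho_k$. The image of the segment is therefore a minimizing geodesic of $N$. Let $\gamma_k$ be this geodesic for $\omega=e_k$.

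The field $\partial/\partial b_1$ is parallel along $\gamma_k$. It equals $(0,0,e_k)$ at $o_0$ and $(1,0,0)$ at $o_k$. Hence $v_{k+1}=(0,0,e_k)/\sqrt p$. The $v_k$ are orthogonal and $\sum_k\|v_k\|^2\le22^2+2\le23^2$, which proves (a).

Write $x=(x^+,x^-)\in\R^p\times\R^p$. Fix a smooth $\vartheta:\R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$. With $\lambda:=1/p$, let
\[
\theta:=\lambda\,\chi(\|z\|/\lambda)\,\ip{x^+-x^-}{z}\,\vartheta(\xi_1)\vartheta(\xi_2)\,d\xi_1 .
\]
Where $\xi_1,\xi_2>0$, the manifold $N$ is the product of a quadrant and a unit sphere, so (b) holds. Mark $k(j,+):=j$ and $k(j,-):=p+j$. Along $\gamma_{k(j,\pm)}$, the vectors in (c) are nonnegative multiples of $\pm e_j$. Integrating over the middle half gives $\beta_j^\pm\ge\lambda\rho_j/2\ge\lambda j/(2\sqrt p)$. Thus $\sum_j\beta_j^+\beta_j^-\ge1/12$, and Lemma \ref{lem:hide} applies.
\end{proof}

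\begin{remark}
The example does not depend on how ties between minimizing geodesics are broken. Let $\Sigma$ be the union of the $\gamma_k$ and the arc of the axis from $o_0$ to $o_{2p}$. Multiply the metric of $N$ by $1+\delta\phi$, where $\phi\ge0$ is smooth, vanishes exactly on $\Sigma$, and is constant outside a compact set. The metric and connection on $\Sigma$ are unchanged, and all estimates persist for small $\delta>0$. A new minimizing geodesic from $o_0$ to $o_k$ must be an old one contained in $\Sigma$, so it starts along the axis or along some $\gamma_j$. The axis is too long. The curve $\gamma_j$ meets the axis only at its ends, and for the old metric it does not minimize beyond $o_j$. Hence $\gamma_k$ is the unique minimizer.
\end{remark}

The logarithms come from the Hilbert matrix $H\in\R^{\ell\times\ell}$ with entries $H_{jl}=1/(j-l+\frac12)$. It is a section of the Toeplitz operator with symbol $i\pi e^{-is/2}$ on $(0,2\pi)$, so $\|H\|\le\pi$.

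\begin{proposition}\label{prop:groups}
For integers $q\ge1$ and $\ell\ge2$, the pair $\big(\sqrt{q\log\ell},\ 6/\sqrt{\log\ell}\big)$ is realizable with $4q\ell$ blocks.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:groups}]
Put $\rho_0:=1/\sqrt{\log\ell}$, $\lambda:=\rho_0/\sqrt q$ and $n:=1+2q(\ell+1)$, so that $n+1\le4q\ell$. Take $N=\R^n$, with points $(\rho,x)\in\R\times\R^{n-1}$, and $o_0=0$. Step $k$ is taken along the $k$-th coordinate direction. The first step has length $\rho_0$. The others form $2q$ consecutive groups, indexed by $(i,\pm)$ with $i\in[q]$. Each group has one long step of length $4\lambda$, followed by $\ell$ short steps of length $\lambda/\sqrt\ell$. The squared lengths sum to $35\rho_0^2$, so (a) holds with $S=6\rho_0$.

Let $\bar x^{i,\pm}$ be the value of $x$ just after the long step of group $(i,\pm)$. These points have norm at most $6\rho_0$ and are at least $4\lambda$ apart. Let $x_{i,\pm}\in\R^\ell$ be the coordinates of $x$ belonging to the short steps of the group; they vanish at $\bar x^{i,\pm}$. Take $p=q\ell$, write $z=(z_1,\dots,z_q)$ with $z_i\in\R^\ell$, and define
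\[
U(x,z):=\sum_{i,\pm}\pm\,\chi\Big(\frac{\|(x-\bar x^{i,\pm},z)\|}{\lambda}\Big)\ip{Hx_{i,\pm}}{z_i},\qquad
\theta:=\chi\Big(\frac{16\rho}{\rho_0}-12\Big)\,U\Big(\frac{\rho_0x}{\rho},z\Big)\,d\rho .
\]
The summands of $U$ have disjoint supports, so $\|\nabla^jU\|\le C\lambda^{2-j}$. On the support of $\theta$ we have $\rho_0/2\le\rho\le\rho_0$ and $\|x\|\le8\rho_0$. There, the first two derivatives of $(\rho,x)\mapsto\rho_0x/\rho$ are bounded by $C$ and $C/\rho_0$. Since $\lambda\le\rho_0$, this proves (b).

For the coordinate $(i,j)$ of $z$ and either sign, mark the index $k$ of the $j$-th short step in group $(i,\pm)$. Along the segment $\gamma_k$, the point $\rho_0x/\rho$ is constant and lies within $\lambda$ of $\bar x^{i,\pm}$. So the vectors in (c) lie on one line, and
\[
\beta_{(i,j)}^\pm\ge\frac{\rho_0}{8}\cdot\frac{\lambda}{\sqrt\ell}\sum_{l\le j}\frac1{j-l+\frac12}\ge\frac{\rho_0\lambda\ln(j+1)}{8\sqrt\ell}.
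\]
Hence $\sum\beta^+\beta^-\ge c\,q\rho_0^2\lambda^2\log^2\ell=c$, and Lemma \ref{lem:hide} applies.
\end{proof}

The last example is flat. It places the same matrix in the function instead of the metric, in the spirit of \cite{Osw}.

\begin{proposition}\label{prop:flat}
For $m\ge8$, some pair $(G,2)$ with $G\ge c\log m$ is realizable with $m$ blocks on a Euclidean space.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:flat}]
Let $\ell:=m-1$ and $y=(\sigma,x,z)\in\R\times\R^\ell\times\R^\ell$. Put $\bar y:=(4,\mathbf 1/\sqrt\ell,0)$, where $\mathbf 1$ is the all-ones vector. Define $w\in\R^\ell$ by $w_k:=\ell^{-1/2}\sum_{l<k}H_{kl}$. Then $w_k\ge\ell^{-1/2}\ln((k+1)/2)$, so $G:=\|w\|\ge c\log m$. Let
\[
V(y):=\chi(\|y\|)\ip{Hx}{z},\qquad F(y):=\ip{w}{z}-L\ip{\bar y}{y}-\sum_{t\in\mathbb Z}V(y-t\bar y).
\]
The translates of $V$ have disjoint supports. Hence $\|\nabla^2F\|\le C$, and $\|\nabla F\|\le CG$ for $L\le G/2$.

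Let block $k\le\ell$ consist of the variables $(x_k,z_k)$, and let the last block be $\sigma$. Start a cycle at $t\bar y$. Inductively, before step $k\le\ell$ we have $z=0$, and exactly the coordinates $x_1,\dots,x_{k-1}$ have increased, each by $1/\sqrt\ell$. At this point $\partial F/\partial z_k=w_k-w_k=0$ and $\partial F/\partial x_k=-L/\sqrt\ell$, which continues the induction. The last step adds $4$ to $\sigma$. So the cycle ends at $(t+1)\bar y$ and lowers $F$ monotonically by $17L$. Finally, $\nabla_zF(t\bar y)=w$.
\end{proof}

\subsection{The Worst-Case Number of Cycles}

Fix $m\ge2$, $K\in[0,\infty]$, $L\ge L_f>0$ and $\Delta,\epsilon>0$. Consider all complete manifolds, of any dimension, with sectional curvatures in $[-K,K]$ and injectivity radius at least $K^{-1/2}$; the value $K=\infty$ imposes no restriction. On them, consider all $L_f$-smooth $f$ with $f(x^0)-f^*\le\Delta$, and all runs of the parallel transport rule with $m$ blocks and stepsize $1/L$. Let $\cT$ be the supremum over these runs of $\min\{t:\|\nabla f(x^t)\|\le\epsilon\}$.

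\begin{theorem}[Worst-Case Complexity]\label{thm:lower}
There are absolute constants $c,C>0$ such that, if $\epsilon^2\le cL_f\Delta$, then
\[
c\,\frac{\Delta}{\epsilon^2}\Big(L+\frac{L_f^2}{L}\Phi_-\Big)\ \le\ \cT\ \le\ C\,\frac{\Delta}{\epsilon^2}\Big(L+\frac{L_f^2}{L}\Phi_+\Big),
\]
where $\Phi_\pm$ are defined in \eqref{eq:Phi}.
\end{theorem}

Note that $\Phi_+\le\Phi_-\log m$ always, that $\Phi_+\le\Phi_-/\delta$ if $\kappa\le m^{1-\delta}$ with $\delta\in(0,1)$, and that $\Phi_\pm=m^2$ if $\kappa\ge m^2$. For $L=L_f$ and fixed $\delta$, we thus obtain the exact orders
\[
\cT\asymp\frac{L_f\Delta\log^2m}{\epsilon^2}+\frac{K\Delta\log m}{L_f}\quad(\kappa\le m^{1-\delta}),\qquad\quad
\cT\asymp\frac{m^2L_f\Delta}{\epsilon^2}\quad(\kappa\ge m^2).
\]
In the same ranges, the best choice of $L\ge L_f$ gives the order $\sqrt{\Phi_+}\,L_f\Delta/\epsilon^2$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
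The upper bound is Example \ref{ex:parallel}. For the lower bound we must make our functions bounded below. Given $s_0\in\R$ and $\omega>0$, let $\phi$ be the smooth function with $\phi(s)=s$ for $s\ge s_0$ and $\phi'(s)=\chi((s-s_0)/\omega)$ for $s\le s_0$. Then $\phi\ge s_0-2\omega$, $0\le\phi'\le1$ and $|\phi''|\le C/\omega$.

First take $f(x)=\phi(2\epsilon x_1)$ on $\R^m$, with $x^0=0$, $s_0=-\Delta/2$ and $\omega=\Delta/4$. It is $L_f$-smooth because $\epsilon^2\le cL_f\Delta$. While $f\ge-\Delta/2$, its gradient has norm $2\epsilon$ and each cycle of BCD lowers it by $4\epsilon^2/L$. Hence
\begin{equation}\label{eq:trivial}
\cT\ge cL\Delta/\epsilon^2 .
\end{equation}

Next let $(G,S)$ be realizable with $m$ blocks. Suppose that $G^2\le\kappa$, or that the realizing manifolds are Euclidean. We claim that
\begin{equation}\label{eq:transfer}
\cT\ge c\,\frac{\Delta}{\epsilon^2}\cdot\frac{L_f^2}{L}\cdot\frac{G^2}{S^2}.
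\end{equation}
Take $\omega=G^2$. For $F$ as in Definition \ref{def:realizable} we then have $\|\nabla^2(\phi\circ F)\|\le C_2$, with an absolute constant $C_2\ge\sqrt{C_*}$. Put
\[
\hat L:=\frac{C_2L}{L_f},\qquad a:=\frac{2C_2\epsilon}{L_fG},\qquad b:=\frac{a^2L_f}{C_2},\qquad T_*:=\frac{\Delta}{10a^2LS^2}.
\]
If $\hat L>G/S$, then \eqref{eq:transfer} follows from \eqref{eq:trivial}. Otherwise, take a realization with stepsize $1/\hat L$ and more than $T_*$ cycles. Multiply its metric by $a^2$, and let $f:=b\,\phi\circ F$ with $s_0:=F(x^0)-\Delta/(2b)$.

If $G^2\le\kappa$, then $C_*/a^2\le L_f^2G^2/\epsilon^2\le K$. So in both cases the rescaled manifold is admissible. The function $f$ has Hessian at most $bC_2/a^2=L_f$, and
\[
f(x^0)-f^*\le\frac\Delta2+2bG^2=\frac\Delta2+\frac{8C_2\epsilon^2}{L_f}\le\Delta .
\]
Where $F\ge s_0$, the gradient of $f$ in the new metric is $b/a^2$ times that of $F$ in the old one. So stepsize $1/L$ for $f$ reproduces the run for $F$. Each cycle lowers $f$ by at most $5b\hat LS^2=5a^2LS^2$, and the run stays in $\{F\ge s_0\}$ for $\lfloor T_*\rfloor$ cycles. For $t\le T_*$ we therefore have $\|\nabla f(x^t)\|\ge bG/a=2\epsilon$. Thus $\cT\ge T_*$, which is \eqref{eq:transfer}.

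It remains to find such a pair with $G^2/S^2\ge c\,\Phi_-$. If $m<8$, then \eqref{eq:trivial} already suffices. For $m\ge8$ there are three cases.
\begin{enumerate}
\item Suppose that $\kappa\le\log m$. Since $\kappa\log(2+m/\kappa)$ increases with $\kappa$, we have $\Phi_-\le C\log^2m$. Use Proposition \ref{prop:flat}.
\item Suppose that $\log m<\kappa\le m/8$. Use Proposition \ref{prop:groups} with $\ell:=\lfloor m/(4\kappa)\rfloor\ge2$ and $q:=\lfloor\kappa/\log\ell\rfloor\ge1$. Then $4q\ell\le m$, $G^2\le\kappa$, and
\[
G^2/S^2\ge\kappa\log(\ell)/72\ge c\,\kappa\log(2+m/\kappa).
\]
The better of this pair and the pair of Proposition \ref{prop:flat} works.
\item Suppose that $\kappa>m/8$. Then $\Phi_-\le C\min\{m^2,\kappa\}$. Use Proposition \ref{prop:corner} with $p:=\lfloor\min\{\sqrt\kappa,(m-1)/2\}\rfloor\ge1$.\qedhere
\end{enumerate}
\end{proof}

\section{The Givens Rule on the Orthogonal Manifold}\label{sec:orthogonal}

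Let $M$ be a component of the group $O_n$ of orthogonal matrices, with the metric $\Tr(V^\top W)$. In this section $\|\cdot\|$ is the Frobenius norm. Tangent vectors at $Y$ have the form $YW$ with $W$ skew-symmetric, and $\Exp_Y(YW)=Y\Expm(W)$. Transport from $I$ to $Y=\Expm(V)$ along $\Expm(sV)$ sends $W$ to $YQ^\top WQ$, where $Q=\Expm(V/2)$; see \cite{EAS}. The sectional curvature of an orthonormal pair is $\frac14\|[V,W]\|^2\in[0,1]$, and the injectivity radius is at least $\pi$. So Assumption \ref{ass:geom} holds with $K=1$.

Let $\Pi_1,\dots,\Pi_m$ be the projections of an orthogonal decomposition of the skew-symmetric matrices, and consider the rule
\begin{equation}\label{eq:givens}
P_k^Y(YW):=Y\,\Pi_kW .
\end{equation}
The rule of \cite[Section 6]{GH} is the case in which each block is spanned by matrices $e_ie_j^\top-e_je_i^\top$. With one such matrix per block, $m=n(n-1)/2$ and each step is a Givens rotation.

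\begin{theorem}\label{thm:orthogonal}
The rule \eqref{eq:givens} satisfies the $\big(\frac14,\frac94,\frac1{8\mu}\big)$-frame condition. Consequently, for $n\ge2$ and stepsize $1/L_f$, the number of iterates with $\|\nabla f(x^t)\|>\epsilon$ is at most
\[
C\Big(\frac{L_f\Delta}{\epsilon^2}+\frac{\Delta}{L_f}\Big)\log^2n .
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:orthogonal}]
Consider a cycle with $S\le1/(8\mu)$. By left invariance we may assume that $Y^0=I$. Write $Y^k=Y^{k-1}\Expm(V_k)$, where the $V_k$ are pairwise orthogonal and $\|V_k\|=\|u_k\|$. Let $Z_{ij}:=(Y^i)^\top Y^j-I$. We claim that
\[
\Big\|Z_{ij}-\sum_{i<k\le j}V_k\Big\|\le\big(1+2\lceil\log(j-i)\rceil\big)e_{ij}.
\]
The right-hand side is at most $\sqrt{e_{ij}}$, so the claim implies $\|Y^j-Y^i\|=\|Z_{ij}\|\le2\sqrt{e_{ij}}$. For $j-i=1$ the claim follows from the exponential series. Otherwise let $h:=\lfloor(i+j)/2\rfloor$. We have $Z_{ij}=Z_{ih}+Z_{hj}+Z_{ih}Z_{hj}$, and by induction on $j-i$ the last term has norm at most $4\sqrt{e_{ih}e_{hj}}\le2e_{ij}$. This proves the claim.

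In particular $\|Y^k-I\|\le1/4$. The minimizing geodesic from $I$ to $Y^k$ is then given by the principal logarithm, and its midpoint is
\[
Q_k=\sum_{l\ge0}\binom{1/2}{l}(Y^k-I)^l .
\]
Since $\sum_{l\ge1}l\,\big|\binom{1/2}{l}\big|\,4^{1-l}=1/\sqrt3<1$, we get $\|Q_j-Q_i\|\le\|Y^j-Y^i\|$. For a skew-symmetric $W$, the matrices $W_k:=Q_k^\top WQ_k$ therefore satisfy $\|W_j-W_i\|\le4\|W\|\sqrt{e_{ij}}$. Lemma \ref{lem:dyadic}, applied to the projections $\Pi_k$, gives
\[
\Big(\sum_{k\in[m]}\|\Pi_k(W_{k-1}-W)\|^2\Big)^{1/2}\le4\mu S\|W\|\le\tfrac12\|W\| .
\]
We have $\|P_kW\|=\|\Pi_kW_{k-1}\|$ and $\sum_k\|\Pi_kW\|^2=\|W\|^2$, so the frame condition follows from the triangle inequality. The bound on the number of iterates follows from Theorem \ref{thm:main}, since $\mu\le C\log n$.
\end{proof}

\section{Conclusion}

Once the gradient is small compared with $L_f/\sqrt K$, cyclic TSD loses only a factor $\log^2m$ against gradient descent. For larger gradients, holonomy can raise the loss to the factor $m^2$ found by Gutman and Ho-Nguyen. We leave two questions open. The first is the exact order of $\cT$ when $m^{1-o(1)}\le\kappa<m^2$. The second is whether the curvature term is needed for g-convex functions, or on manifolds of dimension proportional to $m$. Our curved examples are non-convex, and their dimension grows with the number of cycles.

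\appendix
\section{Auxiliary Results}\label{sec:appendix}

\begin{lemma}\label{lem:triangle}
There are absolute constants $c_0\in(0,1)$ and $C_0\ge1$ with the following property. Suppose that Assumption \ref{ass:geom} holds. Let $x\in\mathcal L$, $z=\Exp_yu$ and $\delta:=d(x,y)+\|u\|$, with $K\delta^2\le c_0$. If $\Gamma_y^z$ is taken along $\tau\mapsto\Exp_y(\tau u)$, then
\begin{align}
\|\Gamma_z^x\Gamma_y^z-\Gamma_y^x\|&\le C_0K\delta\|u\|,\label{eq:holonomy}\\
\|\Log_xz-\Log_xy-\Gamma_y^xu\|&\le C_0K\delta^2\|u\|.\label{eq:additive}
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:triangle}]
Put $z_\tau:=\Exp_y(\tau u)$, $\xi(\tau):=\Log_xz_\tau$ and $\sigma(s,\tau):=\Exp_x(s\xi(\tau))$ for $s,\tau\in[0,1]$. These maps are smooth, since $\delta$ is less than the injectivity radius at $x$. By polarization, the bound on sectional curvature gives $\|R\|\le CK$ on the image of $\sigma$.

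Fix $\tau$, and write the Jacobi field $J=\partial_\tau\sigma$ in a parallel frame along $s\mapsto\sigma(s,\tau)$. Then
\[
J(0)=0,\qquad J'(0)=\xi'(\tau),\qquad J(1)=\Gamma_{z_\tau}^x\Gamma_y^{z_\tau}u,\qquad\|J''\|\le CK\delta^2\|J\| .
\]
Hence $\|J(s)-sJ'(0)\|\le CK\delta^2\max\|J\|$. For small $c_0$ this yields $\max\|J\|\le2\|J(1)\|=2\|u\|$, and
\begin{equation}\label{eq:jacobi}
\|\xi'(\tau)-\Gamma_{z_\tau}^x\Gamma_y^{z_\tau}u\|\le CK\delta^2\|u\| .
\end{equation}

For a unit vector $w\in T_xM$, let $W(s,\tau)$ be its parallel transport along $s\mapsto\sigma(s,\tau)$. Then $D_\tau W=0$ at $s=0$, and $\|D_sD_\tau W\|=\|R(\partial_s\sigma,\partial_\tau\sigma)W\|\le CK\delta\|u\|$. Integrating first in $s$ and then in $\tau$ gives
\[
\|\Gamma_x^{z_\tau}-\Gamma_y^{z_\tau}\Gamma_x^y\|\le CK\delta\|u\|\qquad\text{for all }\tau\in[0,1].
\]
Transports are isometries, so $\tau=1$ gives \eqref{eq:holonomy}. Together with \eqref{eq:jacobi}, the same bound gives $\|\xi'(\tau)-\Gamma_y^xu\|\le CK\delta^2\|u\|$. Integrating in $\tau$ proves \eqref{eq:additive}.
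\end{proof}

\begin{lemma}\label{lem:dyadic}
Let $P_1,\dots,P_m$ be linear maps on a Hilbert space with $\sum_k\|P_kw\|^2\le B\|w\|^2$ for all $w$. Let $a_1,\dots,a_m\ge0$, and suppose that $\|w_j-w_i\|^2\le\sum_{i<k\le j}a_k$ for $0\le i<j<m$. Then
\[
\Big(\sum_{k\in[m]}\|P_k(w_{k-1}-w_0)\|^2\Big)^{1/2}\le\mu\Big(B\sum_{k\in[m]}a_k\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:dyadic}]
Let $\pi_l(j):=2^l\lfloor j/2^l\rfloor$ and $\delta_{l,k}:=w_{\pi_l(k-1)}-w_{\pi_{l+1}(k-1)}$. Then $w_{k-1}-w_0=\sum_{l=0}^{\mu-1}\delta_{l,k}$. For fixed $l$, every nonzero $\delta_{l,k}$ is one of the increments $w_{(2i+1)2^l}-w_{2i\cdot2^l}$, and these belong to disjoint intervals of indices. Grouping the indices $k$ by their increment gives
\[
\sum_k\|P_k\delta_{l,k}\|^2\le B\sum_i\|w_{(2i+1)2^l}-w_{2i\cdot2^l}\|^2\le B\sum_ka_k .
\]
The triangle inequality over the $\mu$ values of $l$ completes the proof.
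\end{proof}

\end{document}
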